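# Near-Optimal Channel Allocation for Smooth Streaming: A One-Swap Proof

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bhimaraju, Zacharias and Chatterjee proved that, for known stream statistics and independent fading, their scheduler comes within $\gamma^{-m}$ of a universal lower bound on the concave cost of buffering pauses. Here $\gamma>1$ and the number of channels $m$ is large. Their proof uses Hall's theorem and a union bound over pairs of vertex sets. We prove the same theorem by removing one user from a matching problem and reinserting it with a single swap. The argument counts no subsets and gives an explicit bound for every $m\ge2$. We also treat their guarantee for unknown statistics and i.i.d. consumption. It fails as stated in their arXiv version, and we prove a corrected form that requires rounded estimates and a different condition on the number of samples.

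## I. Introduction

A video stalls when its player asks for a frame that has not yet arrived. A base station (BS) serving many viewers over fading channels must decide whom to serve, and then find a usable channel for each of them. Bhimaraju, Zacharias and Chatterjee [1] settle the first question by concave minimization and the second by maximum matching. Their main result [1, Thm. 3] says that the resulting policy, AllocateChannels, is optimal up to an error exponentially small in the number of channels.

The difficulty is to show that the matching almost always serves every selected user, although a user may be selected twice. We give a two-paragraph proof of this from first principles (Appendix C). The supporting facts are also proved here, so no result of [1] is assumed.

### A. Related literature

Erdős and Rényi [2] proved the existence of perfect matchings in random bipartite graphs by summing over the possible obstructions. Bodas et al. [3, Lem. 1] used this method for multi-channel scheduling, and Ji et al. [4] built on their estimate. The proof in [1] extends it to repeated users. Recent work on streaming [5] refers to that proof, and we know of no simpler one in the literature. Ours differs from it in three respects.

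- **Repeated users are separated by parity.** The two copies of a user are adjacent in the list of selected users. Treating odd and even positions separately makes the edges in each part independent.
- **One swap replaces Hall's theorem.** The sums over sets of users and channels disappear, and so do the binomial estimates. The only quantity computed is the generating function of one vertex degree.
- **Pauses are counted along each sample path.** This needs no stationary buffer distribution and no separate case for growing buffers. For unknown statistics it also replaces the Markov chain convergence estimate used in [1].

The individual tools are classical. Our swap is an augmenting path of length three, and short augmenting paths in random graphs were studied by Motwani [6]. Revealing one row after all the others is a random matrix technique going back to Komlós [7]. The pause count is a form of the reflection formula for queues [8]. Appendix B follows the argument of [1]. The eviction process in Appendix D, which the main theorem does not need, is adapted from Angluin and Valiant [9].

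Sec. II fixes the model, Sec. III states the main theorem, and Sec. IV treats unknown statistics. Sec. V concludes, and the proofs follow in the appendices.

## II. System Model and Objective

We use the model of [1], with data measured in frames. A BS serves $n$ users over $m$ channels in epochs $t=1,2,\ldots$. At the start of each epoch it sees the rate $h_{i,j}(t)\in[0,1]$ of channel $j$ for user $i$. The channel is *ON* for that user if the rate is $1$. An ON channel carries $1/\mathsf b$ frames per epoch, where $\mathsf b$ is a positive integer. The amounts $s_i(t)\ge0$ delivered to the users therefore satisfy
$$\sum_i s_i(t)\le c:=m/\mathsf b .$$

User $i$ requests $F_i(t)\in\{0,1\}$ frames in epoch $t$. Let $X_i(t)$ be its buffer content at the end of the epoch, with $X_i(0)=0$. If $F_i(t)>X_i(t-1)+s_i(t)$, the player *pauses* and consumes nothing. Otherwise it consumes $F_i(t)$.

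Let $\psi_i(T)$ count the pauses up to epoch $T$. We consider *ergodic* policies, for which the long-run average $\bar s_i$ of $s_i(t)$ exists almost surely. The cost of such a policy $a$ is
$$V^{n,m}(a)=\sum_i V_i(\kappa_i),\qquad \kappa_i=\lim_{T\to\infty}\psi_i(T)/T .$$
We write $[n]=\{1,\ldots,n\}$ and $x^+=\max(x,0)$.

### A. Assumptions

The constants $G$, $\bar h$ and $Z$ below do not depend on $n$ or $m$.

**A1:** Each $V_i$ is concave, differentiable and non-decreasing, with $V_i(0)=0$ and $V_i'(0)\le G$. Also $V_i(p_i)=Vp_i$ for a common constant $V>0$.

**A2:** The channel rates are independent across users, channels and epochs. Those of user $i$ have a common law, with ON probability $\bar h_i\ge\bar h>0$.

**A3:** Each $F_i$ is stationary and ergodic, with mean $p_i\in\{1/Z,2/Z,\ldots,1\}$.

Independence across users is not written in A2 of [1], but the matching lemma there uses it. Without it, a constant fraction of the channels could be useless to all users at once. Since $\bar h$ is only a lower bound, we take $\bar h<1$.

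### B. A benchmark

**Theorem 1** ([1, Thm. 1]). *Under A1–A3, every ergodic policy has cost at least*
$$\bar V^{n,m}=\min\Big\{\sum_i V_i(p_i-\alpha_i):\ 0\le\alpha_i\le p_i,\ \sum_i\alpha_i\le c\Big\}. \tag{1}$$

In [1], rates $\alpha_i>p_i$ are also allowed, at cost $V_i(0)$. This does not change the minimum. The theorem comes from the following description of the pauses in terms of the net demand
$$W_i(t)=\sum_{\tau=1}^t\big(F_i(\tau)-s_i(\tau)\big).$$

**Lemma 1.** *For every policy and on every sample path,*
$$\max_{0\le t\le T}W_i(t)\ \le\ \psi_i(T)\ \le\ 1+\max_{0\le t\le T}W_i(t). \tag{2}$$
*Under A3, an ergodic policy therefore has $\kappa_i=(p_i-\bar s_i)^+$ almost surely.*

## III. Known $\{p_i\}$: Admission and Allocation

The algorithms in this section are those of [1]. Ties are broken by any fixed rule.

### A. ConcMin for solving (1)

Write $p(S)=\sum_{i\in S}p_i$. If $p([n])\le c$, ConcMin returns $\alpha_i=p_i$ for all $i$. Otherwise it considers candidates indexed by a user $k$ and a set $S\subseteq[n]\setminus\{k\}$:
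$$\alpha_i=p_i\ \ (i\in S),\qquad \alpha_k=c-p(S),\qquad \alpha_i=0\ \text{ otherwise}. \tag{3}$$
Such a candidate is feasible exactly when $c-p_k\le p(S)\le c$.

For each $k$, ConcMin solves two subset sum problems. It finds a set with the largest $p(S)\le c$ and a set with the smallest $p(S)\ge c-p_k$. It returns the cheapest feasible candidate found, which we call $\alpha^*$. This is done once, before the first epoch.

**Theorem 2** (correctness part of [1, Thm. 2]). *Under A1, $\alpha^*$ attains the minimum in (1).*

### B. Near-optimal channel allocation

As in [1], we now take $\mathsf b=1$. Remark 1 covers other values.

Place consecutive half-open intervals of lengths $\alpha_1^*,\ldots,\alpha_n^*$ in $[0,m)$, starting at $0$. In each epoch, AllocateChannels takes two steps.

1. *SelectUsers.* For each *slot* $u\in[m]$, draw an independent uniform point of $[u-1,u)$. The user whose interval contains the point occupies the slot. If there is no such user, the slot is vacant.
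2. *Matching.* Join each occupied slot to the channels that are ON for its user, and allocate channels by a maximum matching.

Since $\alpha_i^*\le1$, a user occupies no slot, one slot, or two consecutive slots.

**Theorem 3** (main theorem; [1, Thm. 3] with an explicit bound). *Under A1–A3, for all $n$ and all $m\ge2$,*
$$V^{n,m}(\mathrm{AllocateChannels})-\bar V^{n,m}\ \le\ G\,m^2(1-\bar h^2)^{\lfloor m/2\rfloor}.$$
*Hence, for any $1<\gamma<(1-\bar h^2)^{-1/2}$, the gap is at most $\gamma^{-m}$ for all sufficiently large $m$, uniformly in $n$. Each epoch takes $O(mn+m^{2.5})$ operations.*

Let $\varepsilon$ be the expected number of occupied slots left unmatched in an epoch. The gap is at most $G\varepsilon$. To bound $\varepsilon$, we set one slot aside and match the others. Some channel stays free, and any neighbour of that channel can move to it and release its own. The slot set aside can be left unserved only if all these channels are OFF for it. Appendix C gives the full proof.

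**Remark 1.** For general $\mathsf b$, give user $i$ an interval of length $\mathsf b\alpha_i^*$. Its slots then lie among $\mathsf b+1$ consecutive ones, and each matched slot delivers $1/\mathsf b$ frames. The proof applies with residues modulo $\mathsf b+1$ in place of parity. For $m>\mathsf b$ it gives the same bound with exponent $\lfloor m/(\mathsf b+1)\rfloor$.

**Remark 2.** The statement in [1] leaves $\gamma$ unspecified. Its proof gives the decay $(1-\bar h)^{m/4}$ up to a polynomial factor, which is faster than that of Theorem 3 when $\bar h<(\sqrt5-1)/2$. Lemma 3 in Appendix D gives the better decay $(1-\bar h)^{m/3}$ for every $\bar h$, also without Hall's theorem.

## IV. Unknown $\{p_i\}$

The learning algorithm *i*Festival of [1] has integer parameters $r,w\ge2$ and works in phases of $L=(w+1)\lceil n/m\rceil$ epochs. Phases $1,r,r^2,\ldots$ are used for exploration. As stipulated in [1, Alg. 4], each of them gives the BS $w$ new samples of every $F_i$, with or without fading. The BS then estimates each $p_i$ by the mean of all its samples and runs ConcMin on the estimates. It uses AllocateChannels with the resulting rates until the next exploration phase.

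For i.i.d. consumption and no fading, [1, Thm. 4] asserts that
$$\mathbf E\,\psi_i(T)\le(p_i-\alpha_i^*)T+O(T^{2/3}\log T)$$
whenever $w>2\ln r/\min|p_i-p_j|$. We read the minimum as being over $i\neq j$. This condition is not sufficient, as Appendix E shows.

We therefore make two changes. Each estimate is rounded to the nearest point of $\{1/Z,\ldots,1\}$, and the condition on $w$ becomes $w\ge2Z^2\ln r$.

**Theorem 4.** *Assume A1–A3 and $\mathsf b=1$, and let each $F_i$ be i.i.d. and independent of the channels. Run iFestival with rounded estimates and $w\ge2Z^2\ln r$. Then for all $i$, all $T\ge1$ and all $\eta>0$,*
$$\mathbf E\,\psi_i(T)\le(p_i-\alpha_i^*+\varepsilon+\eta)T+\frac1\eta+1+(4n+2)L(1+\log_rT). \tag{4}$$
*In particular, for $T\ge2$ and with implied constants independent of $T$:*

*(a) without fading, $\mathbf E\,\psi_i(T)\le(p_i-\alpha_i^*)T+2\sqrt T+O(\log T)$;*

*(b) with fading, for $\theta=2/(1+\sqrt{1-\bar h})$ and all sufficiently large $m$,*
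$$\mathbf E\,\psi_i(T)\le(p_i-\alpha_i^*+\theta^{-m})T+O(\log T).$$

Part (a) replaces $T^{2/3}\log T$ by $\sqrt T$, and part (b) has the same $\theta$ as [1]. The proof compares the learner with a BS that knows $\{p_i\}$. The two act differently in $O(\log T)$ epochs on average, and (2) reduces the rest to the maximum of a random walk.

## V. Conclusion

With known statistics and independent fading, the near-optimality of AllocateChannels has a local explanation. A free channel has many neighbours, and each of them offers a way to serve one more user. Together with a pathwise count of pauses, this proves the main theorem of [1]. The same count proves the corrected learning guarantee.

## References

[1] A. Bhimaraju, A. A. Zacharias and A. Chatterjee, "Multi-channel resource allocation for smooth streaming: Non-convexity and bandits," arXiv:2105.05243. A journal version appeared in *IEEE Trans. Commun.* All statements and numbering cited here are those of the arXiv version.

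[2] P. Erdős and A. Rényi, "On random matrices," *Publ. Math. Inst. Hungar. Acad. Sci.*, vol. 8, 1964.

[3] S. Bodas, S. Shakkottai, L. Ying and R. Srikant, "Scheduling in multi-channel wireless networks: Rate function optimality in the small-buffer regime," *IEEE Trans. Inf. Theory*, vol. 60, 2014.

[4] B. Ji, G. R. Gupta, X. Lin and N. B. Shroff, "Low-complexity scheduling policies for achieving throughput and asymptotic delay optimality in multi-channel wireless networks," arXiv:1301.3598.

[5] Manoj Kumar S, P. Varshney and A. Chatterjee, "User satisfaction-aware resource allocation with prospect-theoretic utility for multimedia streaming," arXiv:2608.10625.

[6] R. Motwani, "Average-case analysis of algorithms for matchings and related problems," *J. ACM*, vol. 41, 1994.

[7] J. Komlós, "On the determinant of (0,1) matrices," *Studia Sci. Math. Hungar.*, vol. 2, 1967.

[8] D. V. Lindley, "The theory of queues with a single server," *Proc. Cambridge Philos. Soc.*, vol. 48, 1952.

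[9] D. Angluin and L. G. Valiant, "Fast probabilistic algorithms for Hamiltonian circuits and matchings," *J. Comput. Syst. Sci.*, vol. 18, 1979.

[10] J. E. Hopcroft and R. M. Karp, "An $n^{5/2}$ algorithm for maximum matchings in bipartite graphs," *SIAM J. Comput.*, vol. 2, 1973.

[11] W. Hoeffding, "Probability inequalities for sums of bounded random variables," *J. Amer. Statist. Assoc.*, vol. 58, 1963.

[12] J. F. C. Kingman, "Some inequalities for the queue GI/G/1," *Biometrika*, vol. 49, 1962.

## Appendix A: Proofs of Lemma 1 and Theorem 1

Every request is either played or counted as a pause, so $X_i(t)=\psi_i(t)-W_i(t)$. Since $X_i(t)\ge0$, we have $\psi_i(T)\ge\psi_i(t)\ge W_i(t)$ for all $t\le T$. If the last pause up to $T$ occurs at $t$, then $X_i(t)<1$, so $\psi_i(T)=\psi_i(t)<1+W_i(t)$. If there is no pause, the upper bound is trivial. This proves (2).

By the ergodic theorem, $W_i(t)=(p_i-\bar s_i)t+o(t)$ almost surely. Dividing (2) by $T$ gives $\kappa_i=(p_i-\bar s_i)^+$.

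Theorem 1 follows because $\alpha_i=\min(p_i,\bar s_i)$ is feasible in (1) and has the same cost as the policy. ∎

## Appendix B: Proof of Theorem 2

If $p([n])\le c$, the output has cost zero. Otherwise, by monotonicity, we may impose $\sum_i\alpha_i=c$ in (1). A concave function attains its minimum over this polytope at a vertex. A vertex has at most one coordinate with $0<\alpha_k<p_k$, so it has the form (3).

For fixed $k$, the cost of (3) depends only on $\sigma=p(S)$ and equals
$$V\cdot\big(p([n])-p_k-\sigma\big)+V_k(p_k-c+\sigma).$$
This is concave in $\sigma$. It is therefore minimized at the largest or the smallest feasible subset sum, and ConcMin tries both. ∎

## Appendix C: Proof of Theorem 3

**Lemma 2.** *Under A2, for $m\ge2$, we have $\varepsilon\le m^2(1-\bar h^2)^{\lfloor m/2\rfloor}$.*

*Proof.* Condition on the outcome of SelectUsers. Give each vacant slot a new dummy user for whom all channels are ON. Then delete every edge whose slot and channel have different parity. Neither step can decrease the number of slots that a maximum matching misses. Two graphs remain, one odd and one even. Each has equally many slots and channels, say $\ell\ge\lfloor m/2\rfloor$. Its slots belong to distinct users, so its edges are present independently, each with probability at least $\bar h$.

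Fix a slot $u$ in one of these graphs, $\Gamma$. Reveal $\Gamma-u$, and let $d_j$ be the degree of channel $j$ in it. Choose a maximum matching $M$ of $\Gamma-u$ and a channel $f$ that $M$ leaves free. By maximality, all $d_f$ neighbours of $f$ are matched, and any one of them can release its channel by moving to $f$. So there are $1+d_f$ channels, counting $f$, such that an edge from $u$ to any of them yields a matching larger than $M$. In that case every maximum matching of $\Gamma$ covers $u$. The edges at $u$ are independent of $\Gamma-u$, so
$$
\begin{aligned}
\mathbf P(\text{some maximum matching of }\Gamma\text{ misses }u)
&\le \mathbf E\,(1-\bar h)^{1+d_f}\\
&\le \sum_j\mathbf E\,(1-\bar h)^{1+d_j}\\
&\le \ell\,(1-\bar h)(1-\bar h^2)^{\ell-1}.
\end{aligned}
$$
The last step holds because $d_j$ is a sum of $\ell-1$ independent indicators $I$, each satisfying
$$\mathbf E(1-\bar h)^I=1-\bar h\,\mathbf P(I=1)\le1-\bar h^2.$$
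The probability is thus at most $m(1-\bar h^2)^{\lfloor m/2\rfloor}$. Summing over the $m$ slots proves the lemma. ∎

*Proof of Theorem 3.* The expected number of slots occupied by user $i$ is the length $\alpha_i^*$ of its interval. The number $s_i(t)$ of these slots that are matched is i.i.d. over epochs. By the law of large numbers $\bar s_i=\mathbf E\,s_i(1)$, and hence
$$\bar s_i\le\alpha_i^*\le p_i,\qquad \sum_i(\alpha_i^*-\bar s_i)=\varepsilon. \tag{5}$$
Each $V_i$ is $G$-Lipschitz by A1. Lemma 1 and Theorem 2 now give
$$V^{n,m}(\mathrm{AllocateChannels})-\bar V^{n,m}=\sum_i\big[V_i(p_i-\bar s_i)-V_i(p_i-\alpha_i^*)\big]\le G\varepsilon,$$
and Lemma 2 gives the stated bound.

Reading the channel states takes $O(mn)$ operations, and filling the slots takes $O(m+n)$. The graph has at most $2m$ vertices, so building it and finding a maximum matching takes $O(m^{2.5})$ operations [10]. ∎

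## Appendix D: Proof of Theorem 4

We use two standard inequalities.

- *Hoeffding* [11]. The mean of $N$ i.i.d. Bernoulli($p$) variables differs from $p$ by at least $x>0$ with probability at most $2e^{-2Nx^2}$.
- *Kingman* [12]. Let a random walk start at $0$ and have i.i.d. steps of mean $-\eta<0$ and variance $\sigma^2$. Its all-time maximum has expectation at most $\sigma^2/(2\eta)$.

Call an epoch *bad* if it lies in an exploration phase or uses an incorrect estimate. Let $B$ be the number of bad epochs up to $T$.

After phase $r^k$, the BS has $w(k+1)$ i.i.d. samples for each user. Rounding recovers $p_i$ unless the sample mean errs by at least $1/(2Z)$. So some estimate is incorrect with probability at most
$$2n\,e^{-w(k+1)/(2Z^2)}\le2n\,r^{-(k+1)}.$$
These estimates are used for fewer than $Lr^{k+1}$ epochs, and the exploration phase itself lasts $L$ epochs. Summing over $0\le k\le\log_rT$ gives
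$$\mathbf E B\le(2n+1)L(1+\log_rT).$$

Let $s_i^\circ$ and $W_i^\circ$ be the service and net demand under AllocateChannels with the true $\alpha^*$, using the same requests, channel states and uniform points. Outside bad epochs $s_i=s_i^\circ$, and always $0\le s_i^\circ\le2$. By (2),
$$\psi_i(T)\le1+2B+\max_{0\le t\le T}W_i^\circ(t).$$

The walk $W_i^\circ$ has i.i.d. steps of variance at most $1/4+1$. By (5), their mean $\mu$ lies in $[0,\ p_i-\alpha_i^*+\varepsilon]$. Kingman's inequality, applied to $W_i^\circ(t)-(\mu+\eta)t$, gives
$$\mathbf E\max_{0\le t\le T}W_i^\circ(t)\le(\mu+\eta)T+1/\eta .$$
This proves (4). Without fading $\varepsilon=0$, and $\eta=T^{-1/2}$ gives (a).

For (b), take $\eta=\theta^{-m}/2$. It suffices to show that $\varepsilon\le\theta^{-m}/2$ for large $m$. Lemma 2 already gives this for some $\theta>1$. The stated value follows from the next lemma, because the AM–GM inequality gives
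$$(1-\bar h)^{1/3}<(1-\bar h)^{1/4}\le1/\theta .$$

**Lemma 3.** *Under A2, $\varepsilon\le\frac32m^2(1-\bar h)^{m/3}$.*

*Proof.* Condition on the outcome of SelectUsers. Give each user $i$ an infinite sequence of uniformly random channels and a Poisson variable $D_i$ of mean $-m\ln(1-\bar h_i)$, all independent. If $\bar h_i=1$, set $D_i=\infty$. Declare a channel ON for user $i$ if it occurs among the first $D_i$ terms. By Poisson splitting, the ON states have the law required by A2.

Run the following process, which ignores the $D_i$. While some occupied slot has no channel, the first such slot reads the next term of its user's sequence. It takes that channel and evicts the current holder, if any. The terms read are i.i.d. uniform, and a channel once read always has a holder. So the process stops almost surely, and until it stops some channel is unread.

Let $K_i$ count the evictions of user $i$'s slots, and fix a channel $j$. User $i$ holds at most two channels at any time. While $j$ is unread, a term that lands on $j$ or on one of these channels therefore lands on $j$ with conditional probability at least $1/3$. Hence user $i$ suffers $d$ evictions before $j$ is read with probability at most $(2/3)^d$. Summing over $j$,
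$$\mathbf P(K_i\ge d)\le m(2/3)^d,$$
which also holds trivially for $d\le0$.

User $i$ reads at most $K_i+2$ terms, so its final channels are all ON unless $K_i\ge D_i-1$. Since $D_i$ is independent of $K_i$, this event has probability at most
$$m\,\mathbf E(2/3)^{D_i-1}=\tfrac32m(1-\bar h_i)^{m/3}\le\tfrac32m(1-\bar h)^{m/3}.$$
The slots that end on ON channels form a matching. Summing over the at most $m$ occupied slots proves the lemma, and with it Theorem 4. ∎

## Appendix E: The Original Condition on $w$ Is Insufficient

Take $n=m=r=w=2$, $\mathsf b=1$, $Z=20$, $(p_1,p_2)=(0.1,1)$ and $V_i(x)=x$, with i.i.d. consumption and no fading. Then $w>2\ln r/|p_1-p_2|$ and $\alpha_1^*=p_1$. So [1, Thm. 4] would give $\mathbf E\,\psi_1(T)=O(T^{2/3}\log T)$.

Here $L=3$, and the horizon $T=3(2^k-1)$ contains $k$ exploration phases. With probability $0.81^k$, all $2k$ samples of user 1 are zero. Its estimate is then always $0$, or $1/20$ if rounded. Conditionally on this event, outside the $3k$ exploration epochs the user requests frames at rate $1/10$ and receives them at rate at most $1/20$. By the lower bound in (2),
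$$\mathbf E\,\psi_1(T)\ge0.81^k\big(T/20-O(k)\big)=\Omega\big(T^{\log_2 1.62}\big).$$
Since $\log_21.62>0.69>2/3$, the asserted bound fails, with or without rounding.
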